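# A Linearly Convergent Distributed Method for Norm-Regularized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a time-varying network minimize the average of private convex losses with bounded, Lipschitz gradients, plus a common regularizer. We ask how fast this can be done when the regularizer is $\lambda$ times the $\ell_1$ norm, a group norm, or the nuclear norm. The optimal rate turns out to be linear and independent of the dimension, with no strong convexity, error bound or strict complementarity. Let $G$ bound the gradients, $L$ their Lipschitz constants and $R$ the norm of a solution, and put $s=G^2/\lambda^2$ and $Q=LR/\lambda$. For small $\varepsilon$, the optimal number of gradient evaluations per agent is of order $\kappa\log(GR/\varepsilon)$, where $\kappa$ is $s$, $s+\sqrt Q$ and $s^2+\sqrt Q$ for the three norms respectively. For the $\ell_1$ norm, smoothness is unnecessary and every message contains $O(s)$ numbers.

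## I. Introduction

Learning a sparse or low-rank model from data held by $m$ agents leads to the problem

$$\min_{x\in\mathbb R^d} f(x)=g(x)+h(x),\qquad g=\frac1m\sum_{i=1}^m g_i, \tag{1}$$

where the convex loss $g_i$ is known only to agent $i$ and the regularizer $h$ is known to all.

Chen and Ozdaglar [1] studied (1) over time-varying networks, for losses whose gradients are both Lipschitz and bounded. They obtained error $O(1/t)$ after $t$ communication steps, improved this when the mixing rate is known, and asked for a lower bound in their framework. Later methods reach $O(1/t^2)$ for smooth problems [2], which is the optimal dimension-free order when $h=0$ [3], [4].

In [1], the gradient bound serves to control the disagreement between agents. The running example there, $\ell_1$-regularized logistic regression, suggests a second role for it: a gradient of length at most $G$ can overcome the penalty $\lambda\|x\|_1$ in at most $G^2/\lambda^2$ coordinates. We therefore ask: *what is the optimal rate when a bounded gradient is opposed by a fixed norm?*

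We answer this question for three standard norms. With $s=G^2/\lambda^2$ and $Q=LR/\lambda$, the optimal number of evaluations per agent, for deterministic methods and small $\varepsilon$, is as follows.

| Regularizer | Worst case over all dimensions |
|---|---|
| $\ell_1$ norm | $\Theta\big(s\log(GR/\varepsilon)\big)$ |
| Group norm, groups of any size | $\Theta\big((s+\sqrt Q)\log(GR/\varepsilon)\big)$ |
| Nuclear norm | $\Theta\big((s^2+\sqrt Q)\log(GR/\varepsilon)\big)$ |

The implied constants are absolute. We count evaluations and communication, not local arithmetic, and we make no claim that the method is practical.

Two ideas drive the upper bound. First, the set of points that may still substantially improve on the best known value always lies in a thin tube around a low-dimensional subspace. This subspace keeps changing, but a smoothed volume of the set can be carried from one subspace to the next at a cost independent of $d$. Second, an iteration either reduces this volume or makes an accelerated descent step, so the costs of the two mechanisms add. Nesting an accelerated method inside a cutting-plane method, as is done for a known subspace in [5], multiplies them.

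Existing linear rates for such problems rest on error bounds, quadratic growth or strict complementarity [6], [7]. Garber [8] recently obtained a dimension-independent linear rate on the spectrahedron from quadratic growth alone. Those methods have much cheaper iterations than ours, but their hypotheses can fail in our class. Cutting-plane methods need no growth condition but use order $d\log(1/\varepsilon)$ evaluations [9]. Recent improvements over $\ell_1$ balls [10]–[12] remain polynomial in $1/\varepsilon$.

For the smooth $\ell_1$ case, a weaker bound can be assembled from known tools. After $O(Q)$ accelerated steps, safe screening [13] leaves $O(s)$ coordinates, and cutting planes then give $O(Q+s\log(GR/\varepsilon))$ in total. We remove the term $Q$ and the need for smoothness. For large groups and for matrices, the possible minimizers form a set whose dimension grows with $d$, and screening does not reduce the problem to bounded dimension. We know of no earlier dimension-free linear rate for general losses in these cases.

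Our method builds on level methods [14], their accelerated versions [15], and the center-of-gravity method of Levin and Newman (see [9]). Cutting at the centroid of a thickened body appears in [16], and the alternative between a low value and a deep cut appears in [11]. The lower bounds adapt constructions from [3], [4], with smoothing as in [17].

Section II develops the smoothed volume. Section III gives the method and its analysis. Section IV proves the lower bounds, and Section V lists open questions.

**Notations and Definitions:**

- $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices), and $\|\cdot\|_*$ is the sum of the singular values. Logarithms are natural.
- $u_I$ is the vector $u$ with its entries outside the index set $I$ replaced by zero.
- $\operatorname{prox}_h^\alpha\{z\}$ is the minimizer of $h(u)+\|u-z\|^2/(2\alpha)$.
- $P_K$ is the projection onto a nonempty closed convex set $K$. It satisfies

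$$\|z-u\|^2\ge\|z-P_Kz\|^2+\|P_Kz-u\|^2\qquad\text{for all }u\in K. \tag{2}$$

## II. Preliminaries

### A. Properties of the Wills Functional

For a nonempty compact convex subset $K$ of an $n$-dimensional Euclidean space and $r>0$, define

$$W_r(K)=(2\pi r^2)^{-n/2}\int e^{-\operatorname{dist}(z,K)^2/(2r^2)}\,dz .$$

We set $W_r=1$ when $n=0$. Up to scaling, this is Hadwiger's formula for the Wills functional [18]. The following standard facts are proved in the Appendix for completeness.

**Proposition 1** (Basic properties).

(a) $W_r\ge1$. The functional is monotone, invariant under isometries and multiplicative on orthogonal products, and $W_{tr}(tK)=W_r(K)$.

(b) $W_r(tK)\le t^nW_r(K)$ for $t\ge1$.

(c) For any subspace $E$, we have $W_r(P_EK)\le W_r(K)$, where the left side is computed in $E$.

(d) A ball of radius $\rho$ has $\log W_r\le\sqrt n\,\rho/r$.

### B. Deep Cuts

The *$r$-center* of $K$ is the mean of the probability density proportional to the integrand above. This density is log-concave. We use Grünbaum's inequality in the following form [19, Lemma 5.12]: a halfspace containing the mean of a log-concave density has probability at least $1/e$.

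**Proposition 2** (Effect of a deep cut). Let $c$ be the $r$-center of $K$ and let $a$ be a unit vector. If $K'=\{u\in K:\langle a,u-c\rangle\le-6r\}$ is nonempty, then $W_r(K')\le\frac23W_r(K)$.

*Proof.* Rescale so that $r=1$. The function $U(z)=\frac12\operatorname{dist}(z,K)^2$ has the $1$-Lipschitz gradient $z-P_Kz$, so

$$U(z-3a)\le U(z)-3\langle a,z-P_Kz\rangle+\tfrac92 .$$

Let $Z$ have density proportional to $e^{-U}$. Since $\int e^{-U(z-3a)}dz=\int e^{-U(z)}dz$, we obtain $\mathbb E\,e^{3\langle a,Z-P_KZ\rangle}\le e^{9/2}$. By Markov's inequality, $\langle a,Z-P_KZ\rangle\le3$ except with probability $e^{-9/2}$.

By Grünbaum's inequality, $\langle a,Z-c\rangle\ge0$ with probability at least $1/e$. Both events therefore hold with probability at least $0.35$. When they do, $\langle a,P_KZ-c\rangle\ge-3$, so $P_KZ$ is at distance at least $3$ from $K'$. Then (2) gives $\operatorname{dist}(Z,K')^2\ge\operatorname{dist}(Z,K)^2+9$. Hence

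$$W_1(K')/W_1(K)\le1-0.35\,(1-e^{-9/2})<\tfrac23 .\qquad\blacksquare$$

## III. Model and Method

**Assumption 1** (Functions).

(a) Each $g_i$ is convex and has an $L$-Lipschitz gradient, with $\|\nabla g_i\|\le G$.

(b) $f$ attains its minimum $f^*$ in the ball $X=\{x:\|x\|\le R\}$.

(c) $h$ is one of the regularizers in the table below, and $G\ge2\lambda>0$. In the group case, the blocks $x_b$ partition the coordinates.

The constants are known to the agents. The table also defines the two parameters of the method.

| Case | $h(x)$ | $\kappa$ | $\rho(\delta)$ |
|---|---|---|---|
| $\ell_1$ | $\lambda\lVert x\rVert_1$ | $\lceil64s\rceil$ | $2\delta/\lambda$ |
| Group | $\lambda\sum_b\lVert x_b\rVert$ | $\lceil\max\{4s,\sqrt{8Q}\}\rceil$ | $\sqrt{2R\delta/\lambda}$ |
| Nuclear | $\lambda\lVert x\rVert_*$ | $\lceil\max\{16s^2,\sqrt{8Q}\}\rceil$ | $\sqrt{2R\delta/\lambda}$ |

**Assumption 2** (Network). The agents know a spanning in-tree and a spanning out-tree with a common root. A sweep along either tree, in which each agent transmits after hearing from its predecessors, takes at most $D$ communication steps.

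In [1], the recurring links form a connected graph and each is active at least once in every $B$ steps. Such trees then exist with $D=(m-1)B$, but knowing them is an additional assumption. Labelled agents who know only $(m-1)B$ can instead flood their values and gradients, at the price of longer messages.

An *evaluation* at $y$ means that every agent computes $g_i(y)$ and $\nabla g_i(y)$. The root collects the sums it needs and performs the remaining computations. With $v=\nabla g(y)$, it forms a convex *minorant* $\ell_y$. In the group and nuclear cases,

$$\ell_y(u)=g(y)+\langle v,u-y\rangle+h(u).$$

In the $\ell_1$ case, we take any index set $I$ containing the support of $y$ and every $j$ with $|v_j|>\lambda/2$, and put

$$\ell_y(u)=g(y)+\langle v_I,u-y\rangle+\lambda\|u_I\|_1+\tfrac\lambda2\|u_{I^c}\|_1 .$$

In all cases $\ell_y\le f$ and $\ell_y(y)=f(y)$.

The *model* $M$ is the maximum of the minorants collected so far, and $\hat x$ is the best point evaluated so far. The *gap* $f(\hat x)-\min_XM$ is nonincreasing and bounds $f(\hat x)-f^*$. We initialize with $\hat x=0$ and $M=\ell_0$, so the gap is at most $GR$.

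### A. Thin Level Sets

The next proposition uses the decomposability of the three norms, in the spirit of [20].

**Proposition 3** (Level sets lie near a small subspace). Every model $M$ determines a subspace $E$ with $\dim E\le\kappa$ such that, for all $\delta>0$ and $u\in X$,

$$M(u)\le\min_XM+\delta/2\quad\Longrightarrow\quad\|u-P_Eu\|\le\rho(\delta).$$

In the $\ell_1$ case, $E$ is spanned by at most $16s$ coordinate vectors, and the bound holds for $\|u-P_Eu\|_1$.

*Proof.* By the minimax theorem, some convex combination $\bar\ell\le M$ of the minorants has $\min_X\bar\ell=\min_XM$. Let $\bar v$ be the same combination of the vectors $v$ (or $v_I$), so that $\|\bar v\|\le G$. For any subspace $E$, the point $u'=P_Eu$ lies in $X$. Therefore

$$\bar\ell(u)-\bar\ell(u')\le\delta/2 . \tag{3}$$

*The $\ell_1$ case.* Up to a constant, $\bar\ell(u)=\sum_j(\bar v_ju_j+w_j|u_j|)$ with all $w_j\ge\lambda/2$. Let $E$ be spanned by the at most $16s$ coordinates with $|\bar v_j|>\lambda/4$. The left side of (3) is then at least $\frac\lambda4\|u-u'\|_1$, which proves the claim.

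*The group case.* Let $E$ be spanned by the at most $4s$ vectors $\bar v_b$ with $\|\bar v_b\|>\lambda/2$, each padded with zeros. Put $\sigma_b=\|u_b\|$ and $\sigma_b'=\|u_b'\|$. The selected blocks contribute zero to $\langle\bar v,u-u'\rangle$, and the other blocks have $u'_b=0$. Hence

$$0\le\sigma_b'\le\sigma_b\le R,\qquad\langle\bar v,u-u'\rangle\ge-\tfrac\lambda2\sum_b(\sigma_b-\sigma_b'). \tag{4}$$

*The nuclear case.* At most $4s$ singular values of $\bar v$ exceed $\lambda/2$. Let $\Pi_1$ and $\Pi_2$ project onto the corresponding left and right singular spaces. Let $E$ be the range of $u\mapsto\Pi_1u\Pi_2$, so that $\dim E\le16s^2$.

With $u''=(\mathrm{Id}-\Pi_1)u(\mathrm{Id}-\Pi_2)$, we have $\langle\bar v,u-u'\rangle\ge-\frac\lambda2\|u''\|_*$. The matrix $u'+u''$ is the average of $u$ and $(2\Pi_1-\mathrm{Id})u(2\Pi_2-\mathrm{Id})$, so

$$\|u'\|_*+\|u''\|_*=\|u'+u''\|_*\le\|u\|_* .$$

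Thus (4) also holds here, with $\sigma_b$ and $\sigma_b'$ the ordered singular values of $u$ and $u'$.

In the last two cases, (3) and (4) give $\sum_b(\sigma_b-\sigma_b')\le\delta/\lambda$. Consequently

$$\|u-u'\|^2=\sum_b(\sigma_b^2-\sigma_b'^2)\le2R\delta/\lambda .\qquad\blacksquare$$

### B. The Method

The method runs in phases, and a new phase starts only if the gap exceeds $\varepsilon$. At the start of a phase, let $\delta$ be the gap and take $E$ from Proposition 3. For the duration of the phase, fix

$$\beta=f(\hat x)-\frac\delta2,\qquad\rho=\rho(\delta),\qquad r=\frac{\rho}{6\sqrt\kappa}.$$

The level set $K=\{u\in X:M(u)\le\beta\}$ shrinks as minorants are added. We also maintain a convex *container* $C$ and a subspace $S$, initially

$$C=P_EK+\{w\in E^\perp:\|w\|\le\rho\},\qquad S=E .$$

Let $n=\min\{d,1002\kappa\}$. Each iteration has four steps.

1. **Center.** Take any $n$-dimensional subspace $J\supseteq S$. Let $c$ be the $r$-center of $C\cap J$, computed in $J$. Put $z=P_Kc$ and $x=\hat x$.

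2. **Evaluate.** Evaluate at
$$y=\begin{cases}\operatorname{prox}_h^\alpha\{z\}\ \text{ with }\alpha=\delta/(4G^2)&\text{in the }\ell_1\text{ case},\\[2pt] x+(z-x)/\kappa&\text{otherwise}.\end{cases}$$
Add $\ell_y$ to the model, and let $K^+$ be the new level set. If $K^+\ne\emptyset$, put $z^+=P_{K^+}c$ and, in the group and nuclear cases, also evaluate $f$ at $x^+=x+(z^+-x)/\kappa$. Update $\hat x$.

3. **Test.** End the phase if the gap is at most $3\delta/4$, or if this is iteration number $1000\kappa$ of the phase.

4. **Cut.** If $\|z^+-c\|\ge6r$, put $a=(c-z^+)/\|c-z^+\|$. Replace $C$ by $\{u\in C:\langle a,u-c\rangle\le-6r\}$ and $S$ by $S+\mathbb Ra$.

Throughout a phase, $f(\hat x)\le\beta+\delta/2$ and $\min_XM\ge\beta-\delta/2$. Whenever Step 4 is reached, the gap exceeds $3\delta/4$, and so

$$f(\hat x)>\beta+\delta/4,\qquad\min_XM<\beta-\delta/4 . \tag{5}$$

In particular, $K^+$ is then nonempty.

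The inclusion $K\subseteq C$ holds initially by Proposition 3. Cuts preserve it, because $\langle a,u-z^+\rangle\le0$ for all $u\in K^+$.

The container is invariant under every orthogonal map that fixes $S$ pointwise. This has two consequences.

- Reflection in $J$ and convexity give $C\cap J=P_JC$.
- Reflection in $S$ gives $c\in S$. Any two admissible choices of $J$ are related by an orthogonal map fixing $S$, so **the center $c$ does not depend on $J$**.

The analysis may therefore choose $J$ in hindsight. This is what removes the dimension $d$ from the bounds.

### C. Convergence Rate Analysis

**Lemma 1** (Most iterations cut). In each phase, at most $2\kappa$ iterations reach Step 4 without cutting.

*Proof.* Consider an iteration that reaches Step 4. Since $z^+\in K^+\subseteq K$, inequality (2) gives $\|z^+-z\|\le\|z^+-c\|$.

*The $\ell_1$ case.* We show that the iteration always cuts. We have $\zeta=(z-y)/\alpha\in\partial h(y)$, so $w=v_I+\zeta_I$ is a subgradient of $\ell_y$ at $y$. By (5), $\ell_y(z^+)\le\beta<\ell_y(y)-\delta/4$. Thus $\langle w,z^+-y\rangle<-\delta/4$, and in particular $w\neq0$. Moreover,

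$$\langle w,y-z\rangle=-\alpha\langle w,w-v_I\rangle\le-\tfrac\alpha2\|w\|^2+\tfrac\alpha2G^2 .$$

Adding these inequalities and using $\alpha G^2=\delta/4$ gives

$$\langle w,z^+-z\rangle<-\frac\delta8-\frac\alpha2\|w\|^2\le-\frac{\delta}{4G}\|w\| .$$

Hence $\|z^+-c\|\ge\delta/(4G)\ge6r$, where the last step uses $\kappa\ge64s$.

*The other cases.* Suppose that the iteration does not cut. Then $\|x^+-y\|=\|z^+-z\|/\kappa<6r/\kappa$, so

$$\frac L2\|x^+-y\|^2\le\frac{L\rho^2}{2\kappa^3}=\frac{Q\delta}{\kappa^3}\le\frac{\delta}{8\kappa}.$$

Smoothness of $g$, convexity of $\ell_y$ and (5) now give

$$f(x^+)\le\ell_y(x^+)+\frac\delta{8\kappa}\le\Big(1-\frac1\kappa\Big)f(x)+\frac\beta\kappa+\frac\delta{8\kappa}\le f(x)-\frac\delta{8\kappa}.$$

The value $f(\hat x)$ starts at $\beta+\delta/2$ and exceeds $\beta+\delta/4$ whenever Step 4 is reached. This decrease can therefore occur at most $2\kappa$ times. $\blacksquare$

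Let $\delta_p,r_p,E_p,K_p$ denote the quantities at the start of phase $p$, and let $T_p$ be the number of iterations in that phase. Define the potential

$$\Psi_p=\log W_{r_p}(P_{E_p}K_p)\ge0,$$

computed in $E_p$.

**Lemma 2** (Change of subspace). If phase $p+1$ is started, then

$$\Psi_{p+1}\le\Psi_p-0.4\,T_p+200\kappa+\kappa\log(\delta_p/\delta_{p+1}).$$

*Proof.* Unsubscripted quantities refer to phase $p$. The final $S$ has dimension at most $1001\kappa$, so some $n$-dimensional subspace $J$ contains both it and $E_{p+1}$. We may regard every center of the phase as computed in this $J$, which also contains every cut normal.

Initially, $C\cap J$ is the orthogonal product of $P_EK_p$ and a ball of radius $\rho$. Proposition 1(a),(d) gives

$$\log W_r(C\cap J)\le\Psi_p+6\sqrt{n\kappa}\le\Psi_p+190\kappa .$$

By Lemma 1, the phase makes at least $T_p-3\kappa$ cuts. By Proposition 2, each lowers the left side by at least $\log\frac32>0.4$. The final container $C'$ satisfies $P_{E_{p+1}}C'=P_{E_{p+1}}(C'\cap J)$, so Proposition 1(c) yields

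$$\log W_r(P_{E_{p+1}}C')\le\Psi_p-0.4\,T_p+192\kappa . \tag{6}$$

It remains to compare $C'$ with $K_{p+1}$, whose level may be higher than $\beta$. Let $M^-$ be the model at the start of the last iteration of phase $p$, and let $u_0$ minimize it on $X$. Its level set at $\beta$ lies in $C'$. Also $M^-(u_0)\le\beta-\delta/4$, by (5) if $T_p>1$ and directly if $T_p=1$.

Every $u\in K_{p+1}$ satisfies $M^-(u)\le\beta+\delta/2$. By convexity, $M^-(\frac23u_0+\frac13u)\le\beta$. Hence $K_{p+1}\subseteq3C'-2u_0$, and Proposition 1(a),(b) gives

$$\Psi_{p+1}\le\kappa\log(3r_p/r_{p+1})+\log W_r(P_{E_{p+1}}C').$$

Combine this with (6) and $1\le r_p/r_{p+1}\le\delta_p/\delta_{p+1}$. $\blacksquare$

**Lemma 3** (Communication). The initialization and each iteration take at most $4D$ communication steps. In the $\ell_1$ case, every message consists of $O(s)$ indices and real numbers.

*Proof.* In the group and nuclear cases, each of the at most two evaluations needs one outward and one inward sweep.

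In the $\ell_1$ case, $y$ is obtained by soft-thresholding $z$ at $\alpha\lambda$. Proposition 3 gives $\|z-P_Ez\|_1\le2\delta/\lambda$. Thus $y$ has at most $16s+2\delta/(\alpha\lambda^2)=24s$ nonzero entries. The first sweep broadcasts $y$.

The second sweep finds $I$ with a mergeable Misra–Gries summary [21]. Let $q=\lceil4s\rceil$. Agent $i$ adds the vector of squared entries of $\nabla g_i(y)$ to the vectors it has received. It subtracts the $(q+1)$-st largest entry $\tau_i$ from all entries (with $\tau_i=0$ if $d\le q$) and passes on the positive part, which has at most $q$ nonzero entries.

This operation removes total mass at least $(q+1)\tau_i$, so $\sum_i\tau_i\le mG^2/(q+1)\le m\lambda^2/4$. A single coordinate loses at most $\sum_i\tau_i$. Hence any coordinate $j$ absent from the root's final vector satisfies

$$v_j^2\le\frac1m\sum_i\big(\partial_jg_i(y)\big)^2\le\lambda^2/4 .$$

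The surviving coordinates and the support of $y$ therefore form an admissible set $I$ of size $O(s)$. The last two sweeps broadcast $I$ and collect $g(y)$ and $v_I$. $\blacksquare$

**Theorem 1** (Dimension-free linear convergence). Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le GR$. The method reaches $f(\hat x)-f^*\le\varepsilon$ within

$$\kappa\,\big(1030+3500\log(GR/\varepsilon)\big)$$

iterations, each using at most two evaluations. If it is run without stopping, then after $t$ communication steps

$$f(\hat x)-f^*\le2GR\,\exp\Big(-\frac{t}{14000\,D\kappa}\Big).$$

*Proof.* Suppose that phase $P$ is started, so that $\delta_P>\varepsilon$, and let $p<P$. If $T_p=1000\kappa$, then $200\kappa=0.2\,T_p$. Otherwise $\delta_p/\delta_{p+1}\ge4/3$, and $200\kappa\le699\,\kappa\log(\delta_p/\delta_{p+1})$. In both cases Lemma 2 gives

$$T_p\le5(\Psi_p-\Psi_{p+1})+3500\,\kappa\log(\delta_p/\delta_{p+1}).$$

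Summing, and using $\Psi_P\ge0$ and $T_P\le1000\kappa$, we obtain

$$\sum_{p\le P}T_p\le1000\kappa+5\Psi_1+3500\,\kappa\log(\delta_1/\varepsilon).$$

Since $\delta_1\le GR$ and $\lambda\le G$, all three cases satisfy $\rho(\delta_1)\ge\delta_1/G$. Thus $P_{E_1}K_1$ lies in a ball of radius $(GR/\delta_1)\rho(\delta_1)$. Proposition 1(b),(d) gives $\Psi_1\le\kappa\log(GR/\delta_1)+6\kappa$, which proves the iteration bound.

The iterates do not depend on $\varepsilon$. By Lemma 3, at least $t/(4D)-2$ iterations are complete after $t$ steps. Solving the iteration bound for $\varepsilon$ gives the last claim, the case of small $t$ being covered by $f(0)-f^*\le GR$. $\blacksquare$

### D. Beyond Assumption 1

The $\ell_1$ analysis never uses $L$. With subgradients in place of gradients, it holds for all $G$-Lipschitz convex losses, including hinge and quantile losses.

All evaluations take place in $X$, so the gradient bound is needed only there. Theorem 1 therefore covers every smooth convex loss, including least squares, with

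$$G=\max\{2\lambda,\ \max_i\|\nabla g_i(0)\|+LR\}.$$

## IV. Lower Bounds

We now consider arbitrary deterministic methods with free communication and full knowledge of $h$. In one *round*, each agent evaluates its loss and gradient at one point, which may depend on all earlier answers of all agents. We use the following form of the Nemirovski–Yudin construction, proved in the Appendix.

**Lemma 4** (A resisting oracle). Let $N\ge1$ and $j\ge0$ be integers, and put $\eta_j=96^{-j}/N$. An adversary can answer $jN$ adaptive queries $\xi_t\in\mathbb R^N$, revealing each time a function $F$ on the $\ell_\infty$-ball of radius $\eta_j$ about $\xi_t$, so that in the end:

- $F$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$, with $-2\le F(\xi)\le\|\xi\|_\infty$;
- $F$ has a minimizer $\xi^*$ with $\|\xi^*\|_\infty\le2$;
- $F(\xi_t)\ge\min F+96^{-j}$ for all $t$.

**Theorem 2** (Lower bounds). Put $q=\lfloor s/4\rfloor$. Let $N=q$ in the $\ell_1$ and group cases and $N=q(q+1)/2$ in the nuclear case, and put $\varrho=R/(4\sqrt{qN})$. For every deterministic method with $T$ rounds, there are instances satisfying Assumption 1, of suitable dimension and group structure, on which the output has the following errors.

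(a) In all three cases, at least
$$\frac{3}{8m}\min\{G\varrho,\ L\varrho^2/N\}\;96^{-2(T/N+1)} .$$

(b) In the group and nuclear cases, if $Q\ge1$, at least
$$\frac{\lambda R}{11\,Q^{3/2}}\;e^{-4(T+1)/\sqrt Q}.$$

*Proof of (a).* We cancel the regularizer on an $N$-dimensional cone and place a hard function there. Define an isometry $U:\mathbb R^N\to\mathbb R^d$ and a vector $e$ as follows.

- In the $\ell_1$ and group cases, the columns of $U$ are $q$ coordinate vectors from distinct groups, and $e$ is their sum.
- In the nuclear case, the columns form an orthonormal basis of the symmetric matrices supported on the leading $q\times q$ block, and $e$ is the identity on that block.

Then $\|e\|=\sqrt q$ and $h(u)\ge\lambda\langle e,u\rangle$ for all $u$. Equality holds at the nonnegative, respectively positive semidefinite, points in the range of $U$.

Put $u_0=Re/(2\sqrt q)$. If $\|\xi\|_\infty\le2$, then $\|\varrho U\xi\|\le R/(2\sqrt q)$. Hence $u_0+\varrho U\xi$ is a point of equality and lies in $X$.

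Take $F$ from Lemma 4 with $j=\lceil(T+1)/N\rceil$ and $\eta=\eta_j$. Consider its Moreau envelope

$$\Phi(\xi)=\min_\zeta\{F(\zeta)+\|\xi-\zeta\|^2/\eta\}.$$

This function is convex and is minimized at $\xi^*$. It satisfies $F-\eta/4\le\Phi\le F$ and $\|\nabla\Phi\|\le1$, and its gradient is $(2/\eta)$-Lipschitz. The minimizing $\zeta$ is within $\eta/2$ of $\xi$, so the adversary's answers determine $\Phi$ and $\nabla\Phi$ at each query.

With $a=\frac12\min\{G,L\varrho\eta\}$, define

$$g_1(u)=a\varrho\,\Phi\big(U^{\mathsf T}(u-u_0)/\varrho\big)-\lambda\langle e,u\rangle,\qquad g_i(u)=-\lambda\langle e,u\rangle\quad(i>1).$$

These gradients are $L$-Lipschitz and have norm at most $a+\lambda\sqrt q\le G$. The function $f$ is minimized at $u_0+\varrho U\xi^*\in X$. Treating the output as query number $T+1$ of agent 1, we see that its error is at least $\frac{a\varrho}{m}\cdot\frac34\,96^{-j}$. Since $j\le T/N+1$, part (a) follows.

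*Proof of (b).* Let $V$ be the coordinate space of one large group, or of the first column of a tall matrix. Then $h(u)\ge\lambda\|P_Vu\|$, with equality on $V$.

Put $k=T+1$ and $b=\lambda/L$, and let $\gamma\in(0,1)$ solve $(1-\gamma)^2=4\gamma/Q$. For orthonormal vectors $e_0,\dots,e_k\in V$, write $w_t=\langle e_t,u\rangle$ and define

$$Z(u)=\big(b-w_1,\ w_1-w_2,\ \dots,\ w_{k-1}-w_k,\ \sqrt{1-\gamma}\,w_k\big).$$

Let $u^*=\theta e_0+\sum_{t=1}^kb\gamma^te_t$, with $\theta\ge0$ chosen so that $\|u^*\|=R$. This is possible because

$$\sum_{t\ge1}b^2\gamma^{2t}\le\frac{b^2\gamma}{(1-\gamma)^2}=\frac{R^2}{4Q}.$$

Let $H(z)=\frac12\|z\|^2$ for $\|z\|\le b$, and $H(z)=b\|z\|-b^2/2$ otherwise. Give every agent the loss

$$g(u)=\frac L4H(Z(u))-\frac{\lambda\theta}{R}\,w_0 .$$

The linear part of $Z$ has norm at most $2$. Thus $\nabla g$ is $L$-Lipschitz and $\|\nabla g\|\le Lb/2+\lambda\le G$.

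Summing a geometric series shows that $\|Z(u^*)\|^2\le(1-\gamma)b^2$. Hence, for $1\le t\le k$,

$$\langle\nabla g(u^*),e_t\rangle=\frac L4\Big(2-\gamma-\frac1\gamma\Big)b\gamma^t=-\frac\lambda R\,b\gamma^t .$$

It follows that $-\nabla g(u^*)=\lambda u^*/R\in\partial h(u^*)$, so $u^*$ minimizes $f$.

Fix $e_0$ in advance. Choose $e_t$ after seeing the queries of round $t$, orthogonal to all queries so far and to $e_0,\dots,e_{t-1}$. The output counts as a query of round $k$. This is possible if $\dim V>(m+1)k$. At the queries of round $t$ we have $w_t=\dots=w_k=0$, so the answers depend only on $e_0,\dots,e_t$.

At the output $u$, the last entry of $Z(u)$ vanishes, and so does the last entry of $\nabla H(Z(u))$. Since $H$ is convex with a $1$-Lipschitz gradient,

$$\begin{aligned}f(u)-f^*&\ge g(u)-g(u^*)-\langle\nabla g(u^*),u-u^*\rangle\\&\ge\tfrac L8\,\|\nabla H(Z(u))-\nabla H(Z(u^*))\|^2\ \ge\ \tfrac L8(1-\gamma)\,b^2\gamma^{2k}.\end{aligned}$$

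Finally, $\gamma^{-1/2}-\gamma^{1/2}=2/\sqrt Q$ implies $\gamma\ge\exp(-2/\sqrt Q)$. Therefore $1-\gamma=2\sqrt{\gamma/Q}\ge8/(11\sqrt Q)$. Since $Lb^2=\lambda R/Q$, part (b) follows. $\blacksquare$

Since $q\ge s/8$, Theorem 2 shows in every case that the worst-case error after $T$ rounds is at least $(GR/\Lambda)\exp(-O(T/\kappa))$, where $\Lambda\ge2$ is polynomial in $m$, $s$, $Q$ and $1/Q$. Together with Theorem 1, this proves the table in Section I for all $\varepsilon\le GR/\Lambda^2$.

## V. Conclusion and Future Work

Under the assumptions on the losses made in [1], an $\ell_1$, group or nuclear norm regularizer makes problem (1) solvable at a linear rate that does not depend on the dimension. We determined this rate, per gradient evaluation, up to absolute constants. The classical sublinear lower bounds are consistent with it, because $\kappa\to\infty$ as $\lambda\to0$.

Three questions are left open. First, our iterations compute centroids of log-concave densities in $O(\kappa)$ dimensions. Random walks can approximate centroids [22], but we have not analyzed such an implementation, and a method as cheap as a proximal-gradient step would be preferable. Second, our lower bounds concern evaluations by deterministic methods, and they do not show that the factor $D$ in the communication bound is necessary. Third, we do not know whether the same rate can be reached by weighted averaging alone, without trees or flooding.

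## Appendix

### Proof of Proposition 1

(a) A single point has $W_r=1$, and squared distances add over orthogonal products. The other claims follow from the definition and a change of variables. From here on we take $r=1$.

(b) Substitute $z=tz'$ and use $\operatorname{dist}(tz',tK)=t\operatorname{dist}(z',K)\ge\operatorname{dist}(z',K)$.

(c) Write $z=(z_1,z_2)\in E\times E^\perp$. Given $z_1$, choose $(u_1,u_2)\in K$ such that $u_1$ is the point of $P_EK$ nearest to $z_1$. Then

$$\operatorname{dist}(z,K)^2\le\operatorname{dist}(z_1,P_EK)^2+\|z_2-u_2\|^2 .$$

Integrate first over $z_2$ and then over $z_1$.

(d) Let $K$ be the ball of radius $\rho$ about the origin. For $t>0$, the inequality $\|z\|\le\operatorname{dist}(z,K)+\rho$ implies

$$\operatorname{dist}(z,K)^2\ge\frac{\|z\|^2}{1+t}-\frac{\rho^2}{t}.$$

Hence $W_1(K)\le(1+t)^{n/2}e^{\rho^2/(2t)}\le e^{nt/2+\rho^2/(2t)}$. Take $t=\rho/\sqrt n$. $\blacksquare$

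### Proof of Lemma 4

We use induction on $j$, starting from $F=0$ when $j=0$.

Let $j\ge1$. At query $t\le N$, choose a previously unused index $i_t$ that maximizes $|\xi_t(i)|$. Let $\sigma(i_t)\in\{\pm1\}$ be the sign of that entry, and put

$$\phi_t(\xi)=\sigma(i_t)\,\xi(i_t)-\frac t{8N}.$$

After $N$ queries, the vector $\sigma\in\{\pm1\}^N$ is determined. Pass each later query, in the form $8(\xi_t+\sigma)$, to the adversary for $j-1$. Let $\tilde F$ be the resulting function and $\tilde\xi^*$ its minimizer. Define

$$\psi(\xi)=-\tfrac12+\tfrac1{96}\tilde F\big(8(\xi+\sigma)\big),\qquad F=\max\{\|\cdot\|_\infty-2,\ \phi_1,\dots,\phi_N,\ \psi\}.$$

The induction hypothesis gives

$$\psi(\xi)\le-\tfrac14+\tfrac1{12}(\|\xi\|_\infty-2)\le\max\{-\tfrac18,\ \|\xi\|_\infty-2\}-\tfrac18 . \tag{7}$$

Convexity, the Lipschitz bound and $-2\le F(\xi)\le\|\xi\|_\infty$ follow.

*The answers are available in time.* For $t\le N$, we have $\phi_t(\xi_t)\ge-\frac18$, and $\phi_t(\xi_t)\ge\phi_{t'}(\xi_t)+\frac1{8N}$ for all $t'>t$. By (7), every piece that is not yet determined lies at least $\frac1{8N}$ below the maximum of the determined pieces at $\xi_t$. It is therefore irrelevant within distance $\frac1{16N}\ge\eta_j$. For $t>N$, only $\psi$ is undetermined, and it is revealed within distance $\eta_{j-1}/8\ge\eta_j$.

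*The queries are suboptimal.* Put $\xi^*=-\sigma+\tilde\xi^*/8$, so that $\|\xi^*\|_\infty\le\frac54$. This point minimizes $\psi$, with value in $[-\frac12-\frac1{48},-\frac12]$. All other pieces are at most $-\frac34$ there. Hence $\min F=F(\xi^*)=\min\psi\le-\frac12$.

The first $N$ queries therefore have error at least $\frac38$. Every later query has error at least $\psi(\xi_t)-\min\psi\ge96^{-j}$. $\blacksquare$
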